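# A SHARP BOUND ON THE NUMBER OF LEVELS IN GENERIC MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems $\inf_{x_1}\sup_{x_2}\inf_{x_3}\cdots f(x_1,\dots,x_k)$, where the variables range over nonzero Banach spaces $X_1,\dots,X_k$ and $f$ belongs to the space of all bounded continuous functions with the uniform norm. We prove that a generic problem has a solution if and only if either $k\le 2$, or $k\in\{3,4\}$, $X_{k-1}$ is finite-dimensional and $X_k$ is infinite-dimensional. In every other case we find the exact number $m$ of initial optimal moves that exist generically. Outside a σ-porous set the first $m$ optimal moves exist and are unique, while in a certain ball the problems with $m+1$ initial optimal moves form a σ-porous set. We also construct a ball of four-level problems, with $x_2$ ranging over $n$ indices, in which most problems have a unique optimal first move and all $n$ indices are active at it.

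*2020 Mathematics Subject Classification.* 49J35, 49K40, 54E52.

*Key words and phrases.* Multilevel minimax problem, generic nonexistence, porous set, well-posedness.

## 1. Introduction

Minimax problems with no solution, or with several, are easy to write down, but one expects them to be exceptional. Zaslavski [7] confirmed this for the problems
$$\max\{\phi_1(x),\dots,\phi_n(x)\}\to\min,\quad x\in X,$$
where $X$ is a complete metric space and the $\phi_i$ are continuous, with maximum bounded from below. Outside a σ-porous set of such problems there is a unique minimizer, and on an open dense set only one index can be active at a minimizer. Thus, if one player chooses $x$ and the other replies with an index, both optimal moves generically exist and are unique.

In this paper we determine how far this remains true when the players go on alternating. We study the problems
$$\inf_{x_1\in X_1}\ \sup_{x_2\in X_2}\ \inf_{x_3\in X_3}\cdots\ f(x_1,\dots,x_k),\tag{1.1}$$
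where $f$ ranges over all bounded continuous functions. Suppose that the $X_j$ are nonzero real Banach spaces, and let $m$ be the number of initial optimal moves that exist for a generic $f$. Theorem 4.1 shows that $m=k$ for $k\le2$, and that for $k\ge3$ the number $m$ is given by Table 1. The letters F and I stand for finite and infinite dimension.

| $(X_{k-1},X_k)$ | (F, F) | (I, F) | (F, I) | (I, I) |
|---|:-:|:-:|:-:|:-:|
| $k=3$ | 2 | 0 | 3 | 0 |
| $k=4$ | 0 | 0 | 4 | 1 |
| $k=5,7,9,\dots$ | 0 | 0 | 0 | 0 |
| $k=6,8,10,\dots$ | 0 | 0 | 1 | 1 |

*Table 1.*

So in Banach spaces generic solvability is possible with four levels and impossible with five or more. If all variables range over $R^d$, the values of $m$ for $k=1,2,\dots$ are $1,2,2,0,0,\dots$. If they range over $\ell^2$, the values are $1,2,0,1,0,1,\dots$.

Theorem 4.2 locates the limit of the second conclusion of [7]. The active index is still generically unique when each $\phi_i$ is the value function of a minimization problem. When each $\phi_i$ is the value function of an inf-sup problem, there can be a ball in which, for most problems, all $n$ indices are active.

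Two opposite effects produce the table. A move in an unbounded space lets a player punish every violation of a closed constraint, and small perturbations of $f$ do not remove the punishment. In this way the first player can be confined to the rationals. On the other hand, if the last space is infinite-dimensional, a small perturbation can create new constraints of this kind, and these sometimes restore existence.

The closest earlier results concern one or two levels. For $k=1$ the σ-porosity of ill-posed problems is due to Deville and Revalski [1], and Lemma 2.1 is the bump argument familiar from that setting. For $k=2$, generic well-posedness was proved by Kenderov and Lucchetti [5] and extended by Gaumont, Kamburova and Revalski [3], with a continuous compact-valued constraint mapping for the second player. Dense existence results without compactness are also recalled in [3]. Individual multilevel problems with unattained value occur even in linear programming [6], but single examples do not decide what happens generically. Indeed, the solvable problems (1.1) are always dense (Proposition 2.1).

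Our contribution concerns $k\ge3$; the cases $k\le2$ are included for completeness. The descriptions of the rationals by quantifiers in Section 4 are classical in descriptive set theory [4]. The choice of points outside countably many boundaries in Section 3 is the argument behind Fort's theorem [2]. Nothing is claimed about smaller classes of functions, such as uniformly continuous ones.

We use porosity in the sense of [7]. Let $\mathcal B(f,r)$ denote the closed ball with center $f$ and radius $r>0$ in a Banach space. A set $\mathcal E$ is *porous* if there are $\alpha\in(0,1]$ and $s_0>0$ such that every ball of radius $s\le s_0$ contains a ball of radius $\alpha s$ disjoint from $\mathcal E$. A countable union of porous sets is *σ-porous*. Such a set is of the first category. A property holds for *most* elements if it holds outside a σ-porous set. The following criterion will be used without further mention.

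**Proposition 1.1.** *Assume that there are $c,r_0>0$ such that for each $f\in\mathcal E$ and $r\in(0,r_0]$ some $g$ satisfies $\|g-f\|\le cr$ and $\mathcal B(g,r)\cap\mathcal E=\emptyset$. Then $\mathcal E$ is porous.*

*Proof.* Consider a small ball $\mathcal B(h,s)$. Either $\mathcal B(h,s/2)$ misses $\mathcal E$, or it contains some $f\in\mathcal E$. In the second case apply the assumption with $r=s/(2c+2)$. □

## 2. Well-posedness of multilevel problems

Let $X_1,\dots,X_k$ be nonempty complete metric spaces. All metrics are denoted by $\rho$, and products carry the maximum metric. Let $\mathcal M=\mathcal M(X_1,\dots,X_k)$ be the Banach space of bounded continuous real functions on $X_1\times\dots\times X_k$ with the supremum norm. For $f\in\mathcal M$ set $f_k=f$ and
$$f_{j-1}(x_1,\dots,x_{j-1})=\begin{cases}\inf_{x_j}f_j(x_1,\dots,x_j),& j\text{ odd},\\ \sup_{x_j}f_j(x_1,\dots,x_j),& j\text{ even}.\end{cases}$$
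The number $v(f)=f_0$ is the value of (1.1). Clearly $\|f_j-g_j\|\le\|f-g\|$, and $(f+p)_j=f_j+p$ if $p$ depends only on $x_1,\dots,x_j$.

We say that $f$ is *$m$-solvable* if there are $\bar x_1,\dots,\bar x_m$ such that
$$f_j(\bar x_1,\dots,\bar x_j)=v(f),\quad j=1,\dots,m.\tag{2.1}$$
This means that the first $m$ extrema in (1.1) are attained one after another. For $m=k$ we call $f$ *solvable* and $(\bar x_1,\dots,\bar x_k)$ a *solution*.

We say that $f$ is *$m$-well-posed* if, in addition, for each $j\le m$ every sequence $\{\xi_n\}\subset X_j$ with $f_j(\bar x_1,\dots,\bar x_{j-1},\xi_n)\to v(f)$ converges to $\bar x_j$. The points in (2.1) are then unique. Every $f$ is $0$-well-posed.

A *minimizing sequence* for $f$ is a sequence in $X_1$ along which $f_1$ tends to $v(f)$. A *bump* at a point $x_0$ of an open set $U$ is a continuous function with values in $[0,1]$ which equals $1$ at $x_0$ and vanishes outside $U$. We write $t_+=\max\{t,0\}$.

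**Proposition 2.1.** *The solvable problems are dense in $\mathcal M$.*

*Proof.* Let $f\in\mathcal M$ and $r>0$. Choose $\bar x_1,\dots,\bar x_k$ successively so that $|f_j(\bar x_1,\dots,\bar x_j)-v(f)|<r$ for all $j$. The function $\theta(s)=\min\{s+r,\max\{v(f),s-r\}\}$ is continuous and nondecreasing, so $(\theta\circ f)_j=\theta\circ f_j$. It is constant on $[v(f)-r,v(f)+r]$. Hence $\bar x$ is a solution for $\theta\circ f$, and $\|\theta\circ f-f\|\le r$. □

**Lemma 2.1.** *Let $f\in\mathcal M$, $r>0$, and let an open set $U\subset X_1$ contain a point $x_0$ with $f_1(x_0)<v(f)+r$. Then there is $g\in\mathcal M$ with $f-4r\le g\le f$ such that every $h\in\mathcal B(g,r)$ satisfies $h_1\ge v(h)+r$ outside $U$.*

*Proof.* Let $g=f-4ra(x_1)$, where $a$ is a bump at $x_0\in U$. Then $v(h)<v(f)-2r$, while $h_1\ge v(f)-r$ outside $U$. □

**Corollary 2.1.** *For most $f\in\mathcal M$ all minimizing sequences converge to the same point. If $k=1$, most $f$ are $1$-well-posed.*

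*Proof.* For each natural number $i$, consider the set of $f$ such that $\{f_1<v(f)+\delta\}$ has diameter greater than $1/i$ for every $\delta>0$. It is porous, by Lemma 2.1 with $U$ a small ball. The first assertion follows by completeness, and the second by continuity. □

A metric space is *proper* if all its closed balls are compact. It is *nowhere locally compact* if no closed ball of positive radius is compact. For Banach spaces these conditions mean finite and infinite dimension respectively.

**Lemma 2.2.** *Let $T$ and $Z$ be metric spaces, with $Z$ nowhere locally compact. Let $F$ be bounded and continuous on $T\times Z$, let $\Gamma\subset T$ be nonempty and closed, and let $r>0$. Then there is a continuous $p:T\times Z\to[0,2r]$ which vanishes on $\Gamma\times Z$ and satisfies*
$$\sup_z\,(F+p)(t,z)\ge\sup_zF(t,z)+r\quad\text{for all }t\notin\Gamma.$$

*Proof.* For each $i\ge1$ there is a continuous $\beta_i:Z\to[0,\infty)$ which is unbounded on every open ball of radius $2^{-i}$. To see this, take a maximal $2^{-i-1}$-separated subset of $Z$. In the closed ball of radius $2^{-i-3}$ about each of its points choose a sequence of distinct points with no cluster point. The union of these sequences is closed and discrete. Give the $n$th term of each sequence the value $n$, and extend by Tietze's theorem.

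Let $\sigma(t,z)$ be the supremum of those $s\in(0,1]$ for which the oscillation of $F$ on the open ball of radius $s$ about $(t,z)$ is at most $r$. The function $\sigma$ is positive and $1$-Lipschitz. Therefore the sum
$$\beta(t,z)=\sum_{i\ge1}\big(2^{2-i}-\sigma(t,z)\big)_+\,\beta_i(z)$$
is locally finite, and $\beta$ is continuous. Set $p=2r\min\{1,\operatorname{dist}(t,\Gamma)\,\beta(t,z)\}$.

Let $t\notin\Gamma$ and $z\in Z$. Choose $i$ with $2^{-i}<\sigma(t,z)\le2^{1-i}$. If $\rho(z',z)<2^{-i}$, then
$$F(t,z')\ge F(t,z)-r,\qquad \beta(t,z')\ge2^{-i}\beta_i(z').$$
For one such $z'$ we have $p(t,z')=2r$, and so $(F+p)(t,z')\ge F(t,z)+r$. □

## 3. Porosity results

Up to and including Proposition 3.3 we assume that $\mathcal M=\mathcal M(X,Y,Z)$, where $Y$ is proper. For $f\in\mathcal M$ the function $f_2$ is upper semicontinuous. Hence, for each nonempty compact $K\subset Y$, the function
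$$\psi^f_K(x)=\max_{y\in K}f_2(x,y)$$
is well defined and upper semicontinuous. The function $f_1$ need not be semicontinuous in either direction.

Fix a countable dense subset of $Y$. Let $\mathcal K$ be the family of closed balls with centers in this subset and positive rational radii.

**Proposition 3.1.** *Most $f\in\mathcal M$ have the following property:*

(P1) *There is $\bar x\in X$ such that every minimizing sequence $\{x_n\}$ converges to $\bar x$ and satisfies $\psi_K^f(\bar x)\le\liminf_n\psi_K^f(x_n)$ for all $K\in\mathcal K$.*

*Proof.* Fix $K\in\mathcal K$ and rationals $s<t$. Let $\mathcal E$ be the set of $f$ which have a minimizing sequence $x_n\to x$ with $\psi_K^f(x_n)<s$ for all $n$ and $\psi^f_K(x)>t$. By Corollary 2.1 it suffices to show that $\mathcal E$ is porous.

Let $f\in\mathcal E$ and $0<r\le t-s$. Choose $n$ with $f_1(x_n)<v(f)+r$ and an open $U\ni x_n$ such that $\psi_K^f<s$ on $\overline U$. Take $g$ from Lemma 2.1 and let $h\in\mathcal B(g,r)$. The limit of any convergent minimizing sequence for $h$ lies in $\overline U$. Since $h\le f+r$, we have $\psi^h_K<t$ there. Hence $h\notin\mathcal E$. □

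The next lemma confines the second player to a small ball, for a set of first moves which is large enough to determine the value.

**Lemma 3.1.** *Let $f\in\mathcal M$ and $r,\epsilon>0$. There exist $g\in\mathcal B(f,30r)$, a nonempty $G_\delta$ set $G\subset X$ and a closed ball $B\subset Y$ of radius $2\epsilon$ such that every $h\in\mathcal B(g,r)$ satisfies*
$$v(h)=\inf_Gh_1,\qquad h_2(x,y)\le h_1(x)-r\quad(x\in G,\ y\notin B).\tag{3.1}$$

*Proof.* After an affine change of the values we may assume that $v(f)=0$ and $r=1/3$. We construct $g\in\mathcal B(f,10)$, $G$, $B$, and a set $S\supset G$ in which $G$ is dense, such that
$$g_1(x)\ge\inf_Gg_1+1\quad(x\notin S),\qquad g_2(x,y)\le g_1(x)-1\quad(x\in G,\ y\notin B).\tag{3.2}$$

This is sufficient. Let $\|h-g\|\le1/3$. The second part of (3.2) gives the second part of (3.1), so $h_1=\psi_B^h$ on $G$. For $x\in S$, upper semicontinuity gives $h_1(x)\ge\psi^h_B(x)\ge\inf_Gh_1$. For $x\notin S$, the inequality $h_1(x)\ge\inf_Gh_1$ follows from the first part of (3.2).

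Cover $Y$ by a finite or infinite sequence of closed balls $K_1,K_2,\dots$ of radius $\epsilon$, such that each bounded set meets only finitely many of them. Write $\psi_i=\psi^f_{K_i}$ and set
$$T=\{x:\psi_i(x)<1\text{ for all }i\},\qquad C_i=\{x\in T:\psi_i(x)\ge-2\}.$$
The set $T$ is a nonempty $G_\delta$ set, and hence a Baire space. Each $C_i$ is closed in $T$. Let $O_i$ be its interior relative to $T$.

*Case 1: some $x_0$ belongs to infinitely many $O_i$.* We claim that for each $N$, every $x$ sufficiently close to $x_0$ satisfies
$$\psi_i(x)\ge-2\quad\text{for some }i\ge N.\tag{3.3}$$
For $x\in T$, use one $i\ge N$ with $x_0\in O_i$. For $x\notin T$ we have $\psi_i(x)\ge1$ for some $i$. This $i$ is at least $N$, because $\psi_1,\dots,\psi_{N-1}<1$ near $x_0$.

Choose $\delta_N$ strictly decreasing to $0$ so that (3.3) holds when $\rho(x,x_0)<\delta_N$. The function
$$\beta(y)=\sum_i\delta_{i+1}^{-1}\big(1-\operatorname{dist}(y,K_i)\big)_+$$
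is continuous. For every $x\ne x_0$ there is $y$ with
$$f_2(x,y)\ge-2,\qquad \beta(y)\rho(x,x_0)\ge1.$$
If $\delta_{N+1}\le\rho(x,x_0)<\delta_N$, this follows from (3.3). If $\rho(x,x_0)\ge\delta_1$, it follows from $f_1(x)\ge0$ and $\beta\ge1/\delta_1$.

Choose $y_0$ with $f_2(x_0,y_0)>-1$, let $B$ have center $y_0$, and define
$$g=f+3\big(1-\rho(y,y_0)/\epsilon\big)_++7\min\{1,\beta(y)\rho(x,x_0)\}.$$
Then $2\le g_1(x_0)\le4$, $g_2(x_0,y)<1$ for $y\notin B$, and $g_1(x)\ge5$ for $x\ne x_0$. Thus (3.2) holds with $G=S=\{x_0\}$.

*Case 2: each point of $T$ belongs to finitely many $O_i$.* The relatively closed sets $T\setminus\bigcup_{i>N}O_i$ cover $T$. By Baire's theorem there are $N$ and an open $U\subset X$ meeting $T$ such that $U\cap O_i=\emptyset$ for all $i>N$. The set
$$T_0=T\setminus\bigcup_i(C_i\setminus O_i)$$
is a dense $G_\delta$ subset of $T$, and
$$\psi_i(x)<-2\quad(x\in T_0\cap U,\ i>N).\tag{3.4}$$
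Since $f_1\ge0$, the closed sets $\{\psi_i\ge0\}$, $i\le N$, cover $T_0\cap U$. They therefore cover $T\cap U$. Shrinking $U$, we may assume that $\psi_j\ge0$ on $T\cap U\neq\emptyset$ for one $j\le N$.

Let $B$ be concentric with $K_j$, and set
$$\lambda(y)=\big(1-\operatorname{dist}(y,K_1\cup\dots\cup K_N)\big)_+\min\{3,\,1+2\operatorname{dist}(y,K_j)/\epsilon\}.$$
Then $\lambda=1$ on $K_j$, $\lambda\ge1$ on $K_1\cup\dots\cup K_N$, and $\lambda=3$ on the part of this union outside $B$. The support of $\lambda$ is covered by finitely many $K_i$. Shrinking $U$ about a point of $T$, we may assume that $f_2<1$ on $U\times\operatorname{supp}\lambda$.

Set $S=T\cap U$, $G=T_0\cap U$ and $u=f-\lambda(y)$. By (3.4) and the properties of $\lambda$,
$$-1\le u_1(x)\le0,\qquad u_2(x,y)\le-2\qquad(x\in G,\ y\notin B).$$
If $x\in U\setminus T$, then $f_2(x,y)\ge1$ for some $y$. Necessarily $\lambda(y)=0$, so $u_1(x)\ge1$. Finally, $u_1\ge-3$ everywhere. Let $a$ be a bump in $U$ at a point of $G$. Then $g=u+4(1-a(x))$ satisfies (3.2). □

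**Proposition 3.2.** *If $Y$ is proper, then most $f\in\mathcal M(X,Y,Z)$ are $2$-well-posed.*

*Proof.* By Lemma 3.1, for each $\epsilon>0$ the following property holds outside a porous set:

(P2) There are a closed ball $B$ of radius $2\epsilon$, a number $\delta>0$ and a minimizing sequence $\{x_n\}$ such that $f_2(x_n,y)\le f_1(x_n)-\delta$ for all $n$ and all $y\notin B$.

Let $f$ have (P1), and (P2) for $\epsilon=1,1/2,1/3,\dots$. By (P1), $\psi_K^f(\bar x)\le v(f)$ for all $K\in\mathcal K$. Hence $f_1(\bar x)=v(f)$, and $f$ is $1$-well-posed.

Take $B$ and $\delta$ from (P2). Each $y\notin B$ lies in some $K\in\mathcal K$ disjoint from $B$, so (P1) gives $f_2(\bar x,y)\le v(f)-\delta$. As $\epsilon$ is arbitrarily small, all maximizing sequences of $f_2(\bar x,\cdot)$ converge to one point $\bar y$. By upper semicontinuity, $f_2(\bar x,\bar y)=v(f)$. □

**Proposition 3.3.** *If $Y$ is proper and $Z$ is nowhere locally compact, then most $f\in\mathcal M(X,Y,Z)$ are $3$-well-posed.*

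*Proof.* Fix $\epsilon>0$. We first show that the following property holds outside a porous set:

(P3) There are $z_0\in Z$, $\delta>0$, a minimizing sequence $\{x_n\}$ and a bounded sequence $\{y_n\}$ such that $f_2(x_n,y_n)=f_1(x_n)$, and $f(x_n,y_n,z)\ge f_1(x_n)+\delta$ whenever $\rho(z,z_0)\ge\epsilon$.

Let $f\in\mathcal M$ and $r>0$. Apply Lemma 3.1 with $25r$ in place of $r$ to obtain $g$, $G$ and $B$. We may normalize so that $v(g)=0$ and $r=1$.

On $G$ we have $g_1=\psi^g_B$, so $\{x\in G:g_1(x)<1\}$ is nonempty and open in $G$. By Baire's theorem it contains a point $x_0$ which lies on the relative boundary of none of the relatively closed sets $\{x\in G:\psi^g_K(x)\ge0\}$, $K\in\mathcal K$. Choose $y_0$ and $z_0$ with
$$0\le g_1(x_0)=g_2(x_0,y_0)\le g(x_0,y_0,z_0)<1.$$
There are a small $K\in\mathcal K$ containing $y_0$ and an open $U\ni x_0$ such that
$$g(\cdot,\cdot,z_0)<1\text{ on }U\times K,\qquad 0\le\psi_K^g\le g_1<1\text{ on }G\cap U.$$

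The set $\Gamma=\{(x,y)\in X\times K:g_2(x,y)\ge0\}$ is closed. Its sections $\Gamma_x$ are compact, and they are nonempty for $x\in G\cap U$. Lemma 2.2, applied to $-g$, gives a continuous $p$ with $0\le p\le16$ such that $p=0$ on $\Gamma\times Z$ and $(g-p)_2\le g_2-8$ outside $\Gamma$. Set
$$u=g-p+4\min\{1,\rho(z,z_0)/\epsilon\}.$$
Then $u_1\ge-16$ everywhere, and for $x\in G\cap U$,
$$\begin{aligned}&u_2(x,y)\le-3&&(y\notin\Gamma_x),\\&0\le u_2(x,y)<1&&(y\in\Gamma_x),\\&u(x,y,z)\ge4&&(y\in\Gamma_x,\ \rho(z,z_0)\ge\epsilon).\end{aligned}\tag{3.5}$$

Let $a$ be a bump at $x_0\in U$, let $\tilde g=u+20(1-a(x))$, and let $h\in\mathcal B(\tilde g,1)$. Since $\|h-g\|\le25$, (3.1) provides a minimizing sequence $\{x_n\}\subset G$ for $h$. Since $v(h)\le2$ and $h_1\ge3$ outside $U$, we may assume that $x_n\in U$. By (3.5), $h_2(x_n,\cdot)$ attains its supremum at some $y_n\in\Gamma_{x_n}\subset K$, and $h$ has (P3) with $\delta=1$. In the original scale $\|\tilde g-f\|\le774r$, so porosity follows.

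Now let $f$ be $2$-well-posed, with optimal moves $\bar x,\bar y$, and let it have (P3) for $\epsilon=1,1/2,1/3,\dots$. In (P3) we have $x_n\to\bar x$, and along a subsequence $y_n$ converges to some $y$. Upper semicontinuity gives $f_2(\bar x,y)\ge v(f)$, so $y=\bar y$. Passing to the limit,
$$f(\bar x,\bar y,z)\ge v(f)+\delta\quad\text{whenever }\rho(z,z_0)\ge\epsilon.$$
As $\epsilon$ is arbitrarily small, all minimizing sequences of $f(\bar x,\bar y,\cdot)$ converge to one point. By continuity this point is a minimizer. □

We return to an arbitrary $k\ge2$. Let $\mathcal I$ be the set of $f\in\mathcal M$ for which some $x_f\in X_1$ satisfies
$$\inf_{x\ne x_f}f_1(x)-f_1(x_f)>0.\tag{3.6}$$
For $f\in\mathcal I$ put $f'=-f(x_f,\cdot)$, an element of $\mathcal M'=\mathcal M(X_2,\dots,X_k)$. By the definitions, $f$ is $(j+1)$-solvable if and only if $f'$ is $j$-solvable. The same holds for well-posedness.

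**Proposition 3.4.** *Let $k$ be even and let $X_k$ be nowhere locally compact. Then $\mathcal M\setminus\mathcal I$ is porous. If $\mathcal E\subset\mathcal M'$ is σ-porous, then so is $\{f\in\mathcal I:f'\in\mathcal E\}$.*

*Proof.* Given $f$ and $r$, choose $x_0$ with $f_1(x_0)<v(f)+r$. Apply Lemma 2.2 to $f$ with $T=X_1\times\dots\times X_{k-1}$, $\Gamma=\{x_1=x_0\}$ and $4r$ in place of $r$. The function $g=f+p$ satisfies $\|g-f\|\le8r$, $g_1(x_0)<v(f)+r$, and $g_1(x)\ge v(f)+4r$ for $x\ne x_0$. Hence $\mathcal B(g,r)\subset\mathcal I$.

For the second assertion we may assume that $\mathcal E$ is porous, with constants $\alpha,s_0$. It suffices to consider, for each $n$, those $f$ for which the difference in (3.6) is at least $1/n$. For such an $f$ and $s\le\min\{s_0,1/(5n)\}$, choose a ball
$$\mathcal B(u,\alpha s)\subset\mathcal B(f',s)\setminus\mathcal E.$$
Let $g=f+f'-u$, where $f'-u$ is regarded as a function independent of $x_1$. Then $\|g-f\|\le s$. If $h\in\mathcal B(g,\alpha s)$, then $\|h-f\|\le2s$, so $h\in\mathcal I$ and $x_h=x_f$. Therefore $h'\in\mathcal B(u,\alpha s)$, and $h'\notin\mathcal E$. □

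## 4. Main results

We first construct three examples. In each nonzero Banach space we fix a unit vector $e$ and a linear functional $\pi$ of norm one with $\pi e=1$. The same letters are used in all spaces.

**Proposition 4.1.** *Let $X_1,\dots,X_k$ be nonzero Banach spaces. Assume one of the following:*

(a) *$k=3$ and $X_2$ is infinite-dimensional;*

(b) *$k\ge4$, and either $k$ is odd or $X_k$ is finite-dimensional.*

*Then there is $f\in\mathcal M$ such that the $1$-solvable elements of $\mathcal B(f,1/4)$ form a σ-porous set.*

*Proof.* We construct $f$ with the following properties:

(i) $f_1(x)=1$ if $\pi x$ is irrational.

(ii) If $\pi x$ is rational, then $f_2(x,0)=0$ and $f_2(x,y)=-1$ for $y\ne0$.

(iii) For each $h\in\mathcal B(f,1/4)$ the function $h_2(\cdot,0)$ is upper semicontinuous.

These imply the assertion. Let $h\in\mathcal B(f,1/4)$. If $\pi x$ is irrational, then $h_1(x)\ge3/4$. If $\pi x$ is rational, then $h_1(x)=h_2(x,0)\le1/4$. So each $1$-solvable $h$ belongs, for some rational $q$, to the set $\mathcal E_q$ of those $h\in\mathcal B(f,1/4)$ for which $h_1$ has a minimizer $\bar x$ with $\pi\bar x=q$.

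Let $h\in\mathcal E_q$ and $r>0$. By (iii), $h_1(\bar x+te)<v(h)+r$ for small rational $t\neq0$. Lemma 2.1 with $U=\{x:\pi x\ne q\}$ shows that $\mathcal E_q$ is porous.

*Construction in case* (a). Choose unit vectors $e_1,e_2,\ldots\in X_2$ with mutual distances at least $1/2$. To a sequence $s\in\mathbb N^{\mathbb N}$ assign the nonzero vector $\sum_{j\ge1}10^{-j}e_{s_j}$. If two sequences first differ in place $j$, the distance between their vectors lies between $10^{-j}/4$ and $3\cdot10^{-j}$. So the set $L$ of these vectors is complete, hence closed, and is homeomorphic to $\mathbb N^{\mathbb N}$. The latter space is homeomorphic to the irrationals [4]. Let $\iota:L\to R\setminus\mathbb Q$ be a homeomorphism. The set
$$\Gamma=\{(x,y):y\in L,\ \pi x=\iota(y)\}$$
is closed. Define
$$f(x,y,z)=-1+\max\Big\{(1-\|z\|\,\|y\|)_+,\ 2\big(1-\|z\|\operatorname{dist}((x,y),\Gamma)\big)_+\Big\}.$$
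Then $f_2=1$ on $\Gamma$, $f_2=0$ on $\{y=0\}$, and $f_2=-1$ elsewhere. This gives (i) and (ii). Property (iii) holds because $h_2$ is an infimum of continuous functions.

*Construction in case* (b). Let $l$ be the largest odd integer not exceeding $k$. Put $\tau=\|x_k\|$ if $k$ is even, and $\tau=0$ otherwise. Set
$$\begin{aligned}\omega&=\operatorname{dist}(1+\|x_3\|,\mathbb Z)+\operatorname{dist}\big((1+\|x_3\|)\pi x_1,\mathbb Z\big),\\ A&=\big(1-(1+\|x_l\|)(\|x_2\|+\|x_4\|+\dots+\|x_{l-1}\|)-\tau\big)_+,\\ C&=2(1-\|x_2-2e\|)_+\min\{1,\|x_4\|\omega\},\end{aligned}$$
where the sum in $A$ runs over the even indices less than $l$. Let $f=-1+A+C$.

If $\|x_2\|\ge1$, then $A=0$. There is an $x_3$ with $\omega=0$ exactly when $\pi x_1$ is rational. Hence $f_2(x_1,x_2)=-1$ for rational $\pi x_1$ and $\|x_2\|\ge1$, while $f_2(x_1,2e)=1$ for irrational $\pi x_1$.

If $\|x_2\|\le1$, then $C=0$. In this region, backward induction shows that for $2\le j<l$ the function $f_j$ equals $0$ when all its arguments with even index vanish, and equals $-1$ otherwise. Since $f\le1$, properties (i) and (ii) follow.

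Now let $\|h-f\|\le1/4$ and $x_2=0$. By the values just computed, the suprema over $x_4,x_6,\dots,x_{l-1}$ in the problem for $h$ are successively attained at $0$. If $k$ is even, the last supremum can be restricted to $\|x_k\|\le1$, since $f=-1$ outside this ball and $f=0$ at its center. Thus, for even $k$,
$$h_2(x,0)=\inf_{x_3,x_5,\dots,x_l}\ \max_{\|x_k\|\le1}h(x,0,x_3,0,\dots,x_l,x_k).$$
The ball is compact, so this is an infimum of continuous functions of $x$. For odd $k$ the same formula holds without the maximum, the last argument being $x_l$. This proves (iii). □

**Proposition 4.2.** *Let $X,Y,Z$ be nonzero Banach spaces, with $Y$ and $Z$ finite-dimensional. Then there is $f\in\mathcal M(X,Y,Z)$ such that the solvable elements of $\mathcal B(f,1/4)$ form a σ-porous set.*

*Proof.* For $i\ge1$ and $t\in R$ set
$$\Lambda_i(t)=\min\big\{1,\ \big(2-2^{i+2}\operatorname{dist}(it-1/2,\mathbb Z)\big)_+\big\}.$$
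This function has period $1/i$ and vanishes at $0$. The set where it is positive has measure $2^{-i}$ in each unit interval. By the Borel–Cantelli lemma, the set
$$D=\{t:\Lambda_i(t)=0\text{ for all large }i\}$$
has full measure. In particular, every interval of length $1/i$ contains a point of $D$ at which $\Lambda_i=1$. Define
$$f(x,y,z)=1-(1+\min\{1,\|y\|\})(1-\|z\|)_+-2\sum_{i\ge1}\Lambda_i(\pi x)\Lambda_i(\pi y)(1-\|z-3ie\|)_+.$$
The supports in $z$ of the subtracted terms are disjoint and form a locally finite family, so $f\in\mathcal M$. We have $f(x,y,0)\le0$ and $f_2(x,0)=0$. Moreover, $f_2(x,y)=-1$ if $\|y\|\ge1$, or if $\Lambda_i(\pi x)=\Lambda_i(\pi y)=1$ for some $i$.

Let $h\in\mathcal B(f,1/4)$. Then $v(h)\ge-1/4$, and $h_1(x)=\max_{\|y\|\le1}h_2(x,y)$ is upper semicontinuous. If $\pi x\in D$, then $f(x,y,z)=1$ for all $y$ and all $z$ outside a fixed ball about $0$. The infimum defining $h_2(x,y)$ can then be restricted to this compact ball. The same argument applies if $\pi y\in D$. Hence
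$$h_2(x,\cdot)\text{ is continuous if }\pi x\in D,\qquad h_2(\cdot,y)\text{ is continuous if }\pi y\in D.\tag{4.1}$$

For a natural number $N$, let $\mathcal E_N$ be the set of $h\in\mathcal B(f,1/4)$ which have a solution $(\bar x,\bar y,\bar z)$ with $\|\bar z\|\le N$. We show that $\mathcal E_N$ is porous. Let $h\in\mathcal E_N$, $v=v(h)$ and $0<r\le1/10$. The function
$$\mu(x,y)=\min_{\|z\|\le N}h(x,y,z)$$
is continuous, and $\mu\ge h_2$.

For each $i$ choose $x_i$ with $\|x_i-\bar x\|\le1/i$, $\pi x_i\in D$ and $\Lambda_i(\pi x_i)=1$. Choose $y_i'$ with $\|y_i'\|\le1$ and $h_2(x_i,y_i')\ge v$. The segment $y_i'+[0,1/i]e$ contains a point $y$ with $\Lambda_i(\pi y)=1$, and there $h_2(x_i,y)\le-3/4\le v-5r$. By (4.1), the intermediate value theorem and the density of $D$, there is $y_i$ with
$$\|y_i-y_i'\|\le2/i,\qquad\pi y_i\in D,\qquad v-5r<h_2(x_i,y_i)<v-4r.$$

For large $i$ we have $h_1(x_i)<v+r$, by upper semicontinuity at $\bar x$. We also have $\mu(x_i,y_i)>v-r$ for large $i$, because $\mu(x_i,y_i')\ge v$ and $\mu$ is uniformly continuous on the compact set $\{\bar x,x_1,x_2,\dots\}\times\{\|y\|\le3\}$. Fix such an $i$. By upper semicontinuity, the continuity of $\mu$ and the second part of (4.1), there are open sets $U\ni x_i$ and $V\ni y_i$ such that
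$$h_1<v+r,\quad h_2(\cdot,y_i)>v-5r\quad\text{on }U,\tag{4.2}$$
$$h_2<v-4r,\quad\mu>v-r\quad\text{on }U\times V.\tag{4.3}$$

Let $a$ and $b$ be bumps at $x_i\in U$ and $y_i\in V$, and set $g=h+9rb(y)-13ra(x)$. By (4.2), $g_1(x_i)<v-3r$, whereas $g_1\ge v$ outside $U$. Also by (4.2),
$$g_2(x,y_i)>g_2(x,y)+3r\quad(x\in U,\ y\notin V).$$
So if $u\in\mathcal B(g,r)$, every solution $(x,y,z)$ for $u$ has $(x,y)\in U\times V$. Since $g-h$ does not depend on $z$, (4.3) gives
$$\min_{\|z'\|\le N}u(x,y,z')-u_2(x,y)\ge\mu(x,y)-h_2(x,y)-2r>0.$$
Therefore $\|z\|>N$, and $u\notin\mathcal E_N$. □

**Proposition 4.3.** *Let $n\ge2$ and $\mathcal M=\mathcal M(R,\{1,\dots,n\},R,R)$. There is $f\in\mathcal M$ such that most $h\in\mathcal B(f,1/4)$ are $1$-well-posed, and their optimal first move $\bar x$ satisfies $h_2(\bar x,i)=v(h)$ for all $i=1,\dots,n$.*

*Proof.* Identify a Cantor set $C\subset R$ with the product space of arrays $x=(x_{il})$ of zeros and ones, where $i\le n$ and $l\in\mathbb N$. Let $\{q_l\}$ be dense in $[-1,1]$. The functions
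$$\eta_i(x)=\sup\big(\{-1\}\cup\{q_l:x_{il}=1\}\big)$$
are lower semicontinuous on $C$. So the set $\Gamma=\{(x,i,z):x\in C,\ \eta_i(x)\le z\le1\}$ is closed. Define
$$f(x,i,z,w)=\min\big\{2,\ \max\{z-|w|,\ |w|\operatorname{dist}((x,i,z),\Gamma)-2\}\big\}.$$
Outside $\Gamma$ we have $f_3=2$. On $\Gamma$ we have $f_3=z$, and $f=-2$ when $|w|\ge3$.

Let $h\in\mathcal B(f,1/4)$. For $x\notin C$ we have $h_2(x,i)\ge7/4$. For $x\in C$,
$$h_2(x,i)=\mu_i(x,\eta_i(x))\le5/4,\qquad\text{where }\ \mu_i(x,s)=\min_{s\le z\le1}\ \max_{|w|\le3}h(x,i,z,w).$$
The function $\mu_i$ is continuous on $C\times[-1,1]$ and nondecreasing in $s$. Hence $\min\{h_2(\cdot,i),7/4\}$ is lower semicontinuous on $R$, and so is $\min\{h_1,7/4\}$. The zero array shows that $v(h)\le-3/4$. By Corollary 2.1, most $h\in\mathcal B(f,1/4)$ are $1$-well-posed.

Fix $i$ and $\epsilon>0$. Let $\mathcal E$ be the set of $h\in\mathcal B(f,1/4)$ for which some minimizer $x$ of $h_1$ satisfies $h_2(x,i)<v(h)-\epsilon$. It remains to show that $\mathcal E$ is porous.

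Take such $h$ and $x$, put $v=v(h)$, and let $0<r\le\epsilon/12$. Then $x\in C$ and $\mu_i(x,1)\ge3/4>v$. So there is a nonempty open interval $J\subset(\eta_i(x),1)$ on which $v-r<\mu_i(x,\cdot)<v$.

For each of the infinitely many $l$ with $q_l\in J$, let $x^l$ be obtained from $x$ by changing the entry $x_{il}$ to $1$. Then $x^l\to x$, $\eta_i(x^l)=q_l$, and $\eta_j(x^l)=\eta_j(x)$ for $j\ne i$. By uniform continuity of the $\mu_j$, for large $l$,
$$h_1(x^l)<v+r,\qquad h_2(x^l,i)>v-2r.$$
Apply Lemma 2.1 to $h$ and the open set $U=\{h_2(\cdot,i)>v-2r\}$, and let $u\in\mathcal B(g,r)$. Then $\|u-h\|\le5r$, and every minimizer $x'$ of $u_1$ lies in $U$. Hence
$$u_2(x',i)>v-7r\ge v(u)-12r\ge v(u)-\epsilon,$$
so $u\notin\mathcal E$. □

We can now prove the classification.

**Theorem 4.1.** *Let $X_1,\dots,X_k$ be nonzero real Banach spaces. Let $m=k$ if $k\le2$, and let $m$ be given by Table 1 if $k\ge3$.*

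1. *Most $f\in\mathcal M(X_1,\dots,X_k)$ are $m$-well-posed.*
2. *If $m<k$, there is a ball of radius $1/4$ in $\mathcal M(X_1,\dots,X_k)$ whose $(m+1)$-solvable elements form a σ-porous set.*

*Proof.* For $k=1$ use Corollary 2.1. For $k=2$ with $X_2$ finite-dimensional, use Proposition 3.2 with $Z$ a single point.

Let $k=3$. If $X_2$ is infinite-dimensional, use Proposition 4.1(a). If $X_2$ and $X_3$ are finite-dimensional, use Propositions 3.2 and 4.2. In the remaining case use Proposition 3.3.

For $k\ge4$, with $k$ odd or $X_k$ finite-dimensional, use Proposition 4.1(b).

It remains to treat even $k$ with $X_k$ infinite-dimensional. The theorem is already proved for $(X_2,\dots,X_k)$, since $k-1$ is odd. Let $m'$ be the corresponding number. By the definition of $m$ we have $m=m'+1$, so assertion 1 follows from Proposition 3.4.

If $m<k$, let $\mathcal B(u,1/4)\subset\mathcal M'$ be the ball given by assertion 2 for $(X_2,\dots,X_k)$. Put $M=\|u\|+1$ and
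$$f(x_1,\dots,x_k)=\max\big\{-u(x_2,\dots,x_k),\ \min\{M,\ \|x_1\|\,\|x_k\|-M\}\big\}.$$
Then $f(0,\cdot)=-u$ and $f_1(0)\le M-1$, while $f_1(x)=M$ for $x\ne0$. Thus every $h\in\mathcal B(f,1/4)$ belongs to $\mathcal I$, with $x_h=0$ and $h'\in\mathcal B(u,1/4)$. Assertion 2 follows from the second part of Proposition 3.4. □

By Proposition 2.1, "σ-porous" in assertion 2 cannot be replaced by "empty", or even by "nowhere dense". Since a ball is not of the first category, we also obtain the following criterion.

**Corollary 4.1.** *For nonzero real Banach spaces $X_1,\dots,X_k$ the following are equivalent.*

1. *The solvable problems contain a dense $G_\delta$ subset of $\mathcal M$.*
2. *Most problems in $\mathcal M$ are $k$-well-posed.*
3. *Either $k\le2$, or $k\in\{3,4\}$, $X_{k-1}$ is finite-dimensional and $X_k$ is infinite-dimensional.*

Finally, Propositions 3.2 and 4.3 give the result on active indices.

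**Theorem 4.2.** *Let $n\ge2$ and $X_2=\{1,\dots,n\}$. For $f\in\mathcal M$ put $\phi_i=f_2(\cdot,i)$.*

1. *Let $k=3$, and let $X_1,X_3$ be nonempty complete metric spaces. For most $f\in\mathcal M$ the function $\max\{\phi_1,\dots,\phi_n\}$ has a unique minimizer, and exactly one index is active at it.*
2. *Let $k=4$ and $X_1=X_3=X_4=R$. There is a ball in $\mathcal M$ such that, for most $f$ in this ball, the function $\max\{\phi_1,\dots,\phi_n\}$ has a unique minimizer, and all $n$ indices are active at it.*
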